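# On the hardness of approximate quantum error correction for permutation-invariant noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise that commutes with all permutations of $m$ physical systems has polynomially many parameters, and symmetry reduction shrinks every fixed level of the semi-definite programming hierarchy for approximate quantum error correction to polynomial size. We show that the optimal fidelity itself admits no such simplification. For every $\varepsilon\in(0,1/4)$ there is a constant local dimension for which it is NEXP-complete to decide whether a permutation-invariant channel can protect one logical qubit perfectly, or only with fidelity at most $1/2+\varepsilon$. Without any complexity assumption, algorithms and certificates that separate these two cases need time exponential in $m$. For physical qubits, we prove NEXP-hardness at inverse-polynomial accuracy. The hard channels are correlated across the sites, and independent noise is not covered.

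## 1. Introduction

### 1.1. Motivation

Approximate quantum error correction (AQEC) asks for the encoder and decoder that best preserve a logical system under a given noise channel. The see-saw method of Reimpell and Werner [1] bounds the optimal fidelity from below. The hierarchy of semi-definite programs (SDPs) of Berta et al. [2] converges to it from above. For $m$ physical systems, both methods involve matrices of size exponential in $m$.

Symmetry is the main remedy. Chee et al. [3] exploited the permutation symmetry among the extensions in the hierarchy. Koßmann, Zeiss, Fawzi and Berta [4] combined it with the permutation symmetry among the physical systems, and showed how to round outer solutions to codes. They point out that their reduction needs only a permutation-invariant Choi matrix, so that it also applies to correlated noise [4, Sec. 5]. At fixed local dimension and fixed level, the reduced program has polynomially many variables in $m$. Bergh and Parentin [5] obtained polynomial-time inner bounds for the same class of channels by restricting to symmetric codes, and further convergent hierarchies appear in [6, 7]. It is therefore natural to ask whether a better hierarchy, or a better use of the symmetry, could approximate the optimum in polynomial time.

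Known hardness results do not answer this question. Barman and Fawzi [8] proved NP-hardness of approximation for classical channel coding. The closest result, by Delsol et al. [9], concerns one classical bit sent through a quantum channel. The associated contraction coefficient is NP-hard to approximate within a factor $1/\sqrt2+\varepsilon$, and perfect transmission is NP-hard to detect with a gap inverse-polynomial in the dimension. For channels given by circuits, related zero-error problems are complete for QMA or QMA(2) [10, 11]. None of these constructions is permutation invariant. An invariant channel cannot address a particular site, so it cannot simply run a given circuit on its input.

### 1.2. Overview of results

We determine the complexity of AQEC for permutation-invariant noise. The outcome is analogous to the theorem of Gottesman and Irani [12] on translation-invariant Hamiltonians, although the proof is different.

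- **Hardness at constant accuracy.** For a large enough constant local dimension, depending on $\varepsilon$, distinguishing fidelity $1$ from fidelity at most $1/2+\varepsilon$ is NEXP-complete for one logical qubit (Theorem 4.3). The value $1/2$ is already achieved by a noiseless classical channel.

- **Limits on outer and inner bounds.** In this setting, any algorithm or certificate that separates the two cases takes time $d_P^{\Omega(1)}$ in the worst case, where $d_P$ is the full physical dimension. This is unconditional and includes every efficiently constructible SDP relaxation. Unless $\mathrm{NEXP}=\mathrm{PSPACE}$, some perfectly correctable channels have no good code with polynomial-size circuits (Corollary 4.4).

- **Hardness for qubits.** For permutation-invariant noise on $m$ qubits, approximating the fidelity to inverse-polynomial accuracy in $m$ is NEXP-hard (Theorem 5.3).

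Our channels are designed for the reductions. They are not tensor powers, and we do not impose covariance under local unitaries. The case of tensor powers remains open, as does constant accuracy for qubits.

Section 2 fixes the framework, and Section 3 reduces a guessing problem to AQEC. Section 4 builds a proof system that never refers to an individual site and derives the main theorem. Section 5 treats qubits.

## 2. AQEC for permutation-invariant noise

### 2.1. Framework

Let $\mathcal H_P=(\mathbb C^d)^{\otimes m}$ and $d_P=d^m$. The logical system $L$ is a qubit, and $\Phi$ is a maximally entangled state with a reference qubit $\bar L$. The channel fidelity is
$$
F(\mathcal N)=\max_{\mathcal E,\mathcal D}\ \operatorname{tr}\big[\Phi\,(\mathrm{id}_{\bar L}\otimes\mathcal D\circ\mathcal N\circ\mathcal E)(\Phi)\big],
$$
where $\mathcal E$ and $\mathcal D$ range over all encoding and decoding channels.

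A channel on $\mathcal H_P$ is *permutation invariant* if it commutes with the action of $S_m$ on the sites, or equivalently, if its Choi matrix is $S_m$-invariant. The entries of that matrix fall into at most $(m+1)^{d^4}$ orbits. An instance consists of $m$ in unary and one entry per orbit, with rational real and imaginary parts. We write $|\mathcal N|$ for its length.

Rounding the entries is harmless. Suppose that $J$ is Hermitian and approximates an unnormalized Choi matrix entrywise within $\delta$. Subtract $(\operatorname{tr}_{\rm out}J-\mathbb 1)\otimes\mathbb 1/d_{\rm out}$ and mix in a weight $2^{O(m)}\delta$ of the completely depolarizing channel. The result is a channel within diamond distance $2^{O(m)}\delta$ of the original. This repair preserves rationality and permutation invariance.

### 2.2. Computing with invariant operators

A *register* is a Hilbert space whose basis is an efficiently recognizable, $S_m$-invariant set of labels. Each label consists of a *tag*, taken from a set of size $\operatorname{poly}(m)$, and a constant number of strings in $\mathbb F_2^m$. The group fixes the tag and permutes the coordinates of all strings simultaneously.

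An array indexed by a constant number of labels is *explicit* if it is invariant and its entries are rational and computable in time $\operatorname{poly}(m)$. An entry then depends only on the tags and on the joint type of the strings, which counts the sites showing each bit pattern. Products of explicit arrays are explicit. So are sums over one index, because the terms can be grouped into polynomially many joint types with multinomial weights (see also [5, Sec. III]).

**Lemma 2.1 (Embedding).** *Let $\mathcal N_0$ be a covariant channel between two representations of $S_m$ that have equivariant isometries $V_{\rm in},V_{\rm out}$ into $(\mathbb C^d)^{\otimes m}$. With $\omega$ the maximally mixed input state, the channel*
$$
\mathcal N(\rho)=V_{\rm out}\,\mathcal N_0\Big(V_{\rm in}^\dagger\rho V_{\rm in}+\operatorname{tr}\big[(\mathbb 1-V_{\rm in}V_{\rm in}^\dagger)\rho\big]\,\omega\Big)V_{\rm out}^\dagger
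$$
*is permutation invariant, and $F(\mathcal N)=F(\mathcal N_0)$. For registers, the isometries can be chosen explicit with $d$ constant.*

*Proof.* Invariance is clear. Each of $\mathcal N$ and $\mathcal N_0$ arises from the other by pre- and post-processing, so their fidelities agree.

A string is stored using one qubit per site. For a tag, use the Dicke states $|D_i\rangle$ of weight $0\le i\le m$. The vectors $|D_i\rangle\otimes|D_i\rangle$ are orthonormal and invariant, and their entries are $0$ or $\binom mi^{-1}$. They store one digit in base $m+1$ using two qubits per site. A tag has a constant number of such digits. ∎

### 2.3. Tools from complexity theory

Let $\mathrm{NE}=\mathrm{NTIME}(2^{O(|w|)})$, where $w$ is the input word. Let $\mathsf K$ consist of the triples $(M,x,1^t)$ such that the nondeterministic machine $M$ accepts $x$ within $2^t$ steps. Then $\mathsf K\in\mathrm{NE}$, and every language in NE reduces to $\mathsf K$ in polynomial time with linear output length. Moreover, $\mathsf K$ is NEXP-complete.

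We use two published results, stated after the standard conversion of constant-query tests into 3-CNF clauses.

**(PCP)** [13, 14]. There is $\varepsilon_0>0$ such that each word $w$ determines a 3-CNF formula $\varphi_w$ with the following properties. Its variables and clauses are indexed by $\mathbb F_2^r$, where $r=O(|w|)$, and clause $u$ is computable from $(w,u)$ in polynomial time. If $w\in\mathsf K$, the formula is satisfiable. Otherwise every assignment violates at least a fraction $\varepsilon_0$ of the clauses.

By adding unused index bits, we take $r$ to be even and at least $|w|$.

**(Assignment testers)** [15]. There are $\beta>0$ and a polynomial-time algorithm that maps a Boolean circuit $C(\xi)$ to a 3-CNF formula $\Psi(\xi,\zeta)$ with the following properties. If $C$ accepts $\xi$, then some $\zeta$ satisfies $\Psi$. For all $\xi$ and $\zeta$, the fraction of violated clauses is at least $\beta$ times the relative Hamming distance of $\xi$ from the accepted inputs. This distance is taken to be $1$ if no input is accepted.

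## 3. From guessing to error correction

Consider a measurement $M=\{M_{y,b}\}$ on a space $\mathcal H$. Its outcome consists of an announced *hint* $y$ and a *secret* $b$. Define
$$
p_{\rm guess}(M)=\max_{\rho,\,g}\sum_y\operatorname{tr}[M_{y,g(y)}\rho],
$$
where $g$ ranges over functions from hints to secrets. In the channels below, the encoder chooses $\rho$ and the decoder chooses $g$.

### 3.1. Two channels

Both channels act on $\mathcal H$ and a data qubit $Q$, and both output $Q$ together with classical information. For each classical value, a decoder is a qubit channel $\mathcal D$. Its fidelity is the expectation of
$$
\hat{\mathcal D}=(\mathrm{id}\otimes\mathcal D^\dagger)(\Phi),\qquad\text{where}\quad \hat{\mathcal D}\ge0,\quad \operatorname{tr}\hat{\mathcal D}=1. \tag{1}
$$

**Lemma 3.1.** *Let $\mathcal N_M$ measure $M$, draw a uniformly random function $h$ from the secrets to the four Pauli operators, and apply $h(b)$ to $Q$. It outputs $y$, $h$ and $Q$. Then*
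$$F(\mathcal N_M)\le\tfrac12+\sqrt{p_{\rm guess}(M)}.$$
*If $p_{\rm guess}(M)=1$, then $F(\mathcal N_M)=1$.*

*Proof.* For the last claim, the encoder places an optimal state in $\mathcal H$ and the data in $Q$. The decoder undoes $h(g(y))$.

For the bound, let $\rho_{\bar L\mathcal HQ}$ be the encoded state. Put $\omega_{y,b}=\operatorname{tr}_{\mathcal H}[M_{y,b}\rho]$ and $p(y,b)=\operatorname{tr}\omega_{y,b}$. The fidelity equals
$$
\sum_y\mathbb E_h\operatorname{tr}[\hat{\mathcal D}_{y,h}\,\sigma_{y,h}],\qquad \sigma_{y,h}=\sum_b h(b)\,\omega_{y,b}\,h(b).
$$
The summands of $\sigma_{y,h}$ are independent, with means $\operatorname{tr}_Q[\omega_{y,b}]\otimes\mathbb 1/2$. Hence $\|\mathbb E_h\sigma_{y,h}\|_\infty\le p(y)/2$ and
$$
\mathbb E_h\|\sigma_{y,h}-\mathbb E_h\sigma_{y,h}\|_2^2\le\sum_b p(y,b)^2\le p(y)\max_b p(y,b).
$$
By (1) and the Cauchy–Schwarz inequality, the fidelity is at most
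$$
\tfrac12+\sum_y\sqrt{p(y)\max_b p(y,b)}\le\tfrac12+\sqrt{p_{\rm guess}(M)}.\qquad∎
$$

The second channel resolves small differences in the guessing probability. It is needed only in Section 5.

**Lemma 3.2.** *Let $M$ have a binary secret and let $0<\lambda\le1/2$. With probability $\lambda$, the channel $\mathcal N_{M,\lambda}$ measures $M$, announces $y$ and applies $Z^b$ to $Q$. Otherwise it discards $\mathcal H$, announces a special symbol and leaves $Q$ unchanged. Then*
$$
0\le F(\mathcal N_{M,\lambda})-\big(1-\lambda+\lambda\,p_{\rm guess}(M)\big)\le\lambda^2 .
$$

*Proof.* For the lower bound, encode as before and decode with $Z^{g(y)}$.

For the upper bound, let $1-\eta$ be the largest eigenvalue of $\rho_{\bar LQ}$. By (1), the branch without measurement has fidelity at most $1-\eta$. Let $|\phi\rangle$ be a corresponding eigenvector, with squared Schmidt coefficients $s_1,s_2$. Since $\rho_{\bar L}=\mathbb 1/2$, we have $(1-\eta)s_i\le1/2$. The maximally entangled vector $|\Phi'\rangle$ with the same Schmidt bases therefore satisfies
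$$
\langle\Phi'|\phi\rangle=\sum_i\sqrt{s_i/2}\ge\sqrt{1-\eta}.
$$
Thus $\operatorname{tr}[\Phi'\rho_{\bar LQ}]\ge(1-\eta)^2\ge1-2\eta$. Projecting a purification onto $\Phi'$ shows that $\rho$ is within trace distance $\sqrt{2\eta}$ of a state $\Phi'\otimes\sigma_{\mathcal H}$.

The states $\Phi'$ and $Z\Phi'Z$ are orthogonal. On $\Phi'\otimes\sigma_{\mathcal H}$, the measured branch therefore has fidelity at most $\sum_y\max_b p(y,b)\le p_{\rm guess}(M)$, again by (1). The total fidelity is at most
$$(1-\lambda)(1-\eta)+\lambda\big(p_{\rm guess}(M)+\sqrt{2\eta}\big).$$
The claim follows from $\lambda\sqrt{2\eta}-\eta/2\le\lambda^2$. ∎

### 3.2. Amplification

To use Lemma 3.1 we need a small guessing probability. Repetition requires care, because the input can be entangled across the copies and each guess can depend on all hints. We measure a random selection of copies and use the conditioning method of Brandão and Harrow [16], which also underlies the rounding in [4].

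**Lemma 3.3.** *For all $\gamma,\delta\in(0,1)$ there are integers $j\le k$ with the following property. Let $M$ have a binary secret. Let $M'$ permute the factors of $\mathcal H^{\otimes k}$ uniformly at random and measure the first $j$ with $M$. Its hint is $(y_1,\dots,y_j)$ and its secret is $(b_1,\dots,b_j)$. If $p_{\rm guess}(M)=1$, then $p_{\rm guess}(M')=1$. If $p_{\rm guess}(M)\le1-\gamma$, then $p_{\rm guess}(M')\le\delta$.*

*Proof.* The first claim follows by using a product input.

For the second, let $k=j(J+1)$ and fix an input. Imagine measuring all $k$ permuted factors. The outcomes $O_i=(Y_i,B_i)$ are exchangeable. Put
$$\mathbf O_t=(O_{j+1},\dots,O_{j+tj}),\qquad h_t=H(B_1|Y_1\mathbf O_t).$$
The numbers $h_0\ge\dots\ge h_J$ lie in $[0,1]$, so $h_t-h_{t+1}\le1/J$ for some $t<J$.

By exchangeability and monotonicity under conditioning, $H(B_i|B_{<i}Y_{\le j}\mathbf O_t)\ge h_{t+1}$ for every $i\le j$. The chain rule gives
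$$
\sum_{i\le j}H(B_i|Y_i\mathbf O_t)-H(B_{\le j}|Y_{\le j}\mathbf O_t)\le j/J .
$$
The left side is the relative entropy between the true law $P$ and the law
$$P'=P(y_{\le j},\mathbf o_t)\prod_{i\le j}P(b_i|y_i,\mathbf o_t).$$
By Pinsker's inequality, these laws are within total variation distance $\sqrt{j/J}$.

Under $P'$, a best guess from $(Y_{\le j},\mathbf O_t)$ has the coordinatewise form $g(Y_i,\mathbf O_t)$. Under $P$, condition on all outcomes other than $O_i$. The $i$-th factor is then in some quantum state, and the function $g(\cdot,\mathbf O_t)$ is fixed. So the $i$-th guess is correct with conditional probability at most $1-\gamma$. All $j$ guesses are therefore correct with probability at most $(1-\gamma)^j$.

Passing from $P$ to $P'$ and back gives
$$p_{\rm guess}(M')\le(1-\gamma)^j+2\sqrt{j/J}.$$
It remains to choose first $j$ and then $J$ large enough. ∎

## 4. Hardness at constant accuracy

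### 4.1. A verifier that cannot tell the sites apart

A *proof* is a table $\Pi$ that assigns a string in $\mathbb F_2^m$ to each address, where an address consists of a tag and a string. A verifier draws a uniformly random challenge $c=(\theta,x)$ from $\Gamma=\Theta\times\mathbb F_2^m$, where $\Theta$ is a set of tags. It reads eight entries adaptively,
$$a_i=\Pi\big(q_i(c,a_1,\dots,a_{i-1})\big),$$
and then applies a predicate to $(c,a)$. We call it *symmetric* if the maps $q_i$ commute with $S_m$, the predicate is invariant, and all of them are computable in polynomial time.

A symmetric verifier cannot read a specified coordinate of $x$. It can, however, take the inner product over $\mathbb F_2$ of $x$ with a string supplied by the proof. We let the proof supply a coordinate system and test that it is non-degenerate.

**Proposition 4.1.** *There is $\varepsilon_1>0$ such that from each word $w$ one can compute, in polynomial time, a symmetric verifier with $m=r$ and with $|\Gamma|$ a perfect square. If $w\in\mathsf K$, some proof is always accepted. Otherwise every proof is rejected with probability at least $\varepsilon_1$.*

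*Proof.* Choose $G_1,\dots,G_T\in\mathbb F_2^m$, with $T=O(m^2)$, such that $\operatorname{Enc}(u)=(\langle G_t,u\rangle)_{t\le T}$ has relative weight at least $1/4$ for every $u\neq0$. A Reed–Solomon code concatenated with the Hadamard code provides such vectors.

Let $v_1(u),v_2(u),v_3(u)$ be the variables of clause $u$ of $\varphi_w$. Let $C$ accept exactly the words
$$
\big(\operatorname{Enc}(u),\ \operatorname{Enc}(v_1(u)),\ \operatorname{Enc}(v_2(u)),\ \operatorname{Enc}(v_3(u)),\ b_1\mathbf 1,\ b_2\mathbf 1,\ b_3\mathbf 1\big)
$$
for which the values $b_1,b_2,b_3$ satisfy clause $u$. Here $\mathbf 1$ is the all-ones word of length $T$. The circuit has polynomial size, since $u$ can be found by linear algebra. Let $\Psi(\xi,\zeta)$ be its assignment tester.

The proof table contains strings $W(t)$ for $t\le T$, stored at addresses whose string is zero. For every $x\in\mathbb F_2^m$ it also contains strings $A_1(x),A_2(x),A_3(x)$, a bit $f(x)$, and bits $\zeta_i(x)$ for the auxiliary variables of $\Psi$. A bit is stored as the parity $\langle a,a\rangle$ of a string $a$. Put $\operatorname{Enc}_W(x)=(\langle W(t),x\rangle)_{t\le T}$ and
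$$
\xi(x)=\Big(\operatorname{Enc}_W(x),\ \big(\operatorname{Enc}_W(A_j(x))\big)_{j\le3},\ \big(f(A_j(x))\mathbf 1\big)_{j\le3}\Big).
$$
The tag $\theta$ selects $s,t\le T$ and a clause of $\Psi$. The verifier checks that

1. $\langle W(s),W(t)\rangle=\langle G_s,G_t\rangle$, and
2. $(\xi(x),\zeta(x))$ satisfies the selected clause.

Each bit of $\xi(x)$ needs at most two entries, so eight reads suffice. The string in each address is $0$, $x$ or an earlier answer. The predicate sees $x$ and the answers only through their inner products with one another. Hence the verifier is symmetric. Since $m$ is even, adding an ignored second tag makes $|\Gamma|$ a square.

If $w\in\mathsf K$, take $W(t)=G_t$, $A_j=v_j$, a satisfying assignment $f$, and suitable $\zeta(x)$. This proof is always accepted.

Now choose $\varepsilon_1\le1/50$ with $1400\,\varepsilon_1/\beta\le\min\{1/2,\varepsilon_0\}$, and suppose that some proof is rejected with probability less than $\varepsilon_1$. Call $x$ *good* if $\xi(x)$ is within relative distance $1/1400$ of an accepted word. Each of its seven blocks is then within distance $\eta=1/200$ of the corresponding block. By Markov's inequality, the fraction of strings that are not good is less than $\min\{1/2,\varepsilon_0\}$.

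We first extract a linear map, by an argument familiar from tests for interleaved codes [17]. Every $y\in\mathbb F_2^m$ is a sum of two good strings. So $\operatorname{Enc}_W(y)$ is within distance $2\eta$ of a codeword $\operatorname{Enc}(\pi y)$. Since $6\eta<1/4$, this codeword is unique and $\pi$ is linear. If $W(t)\ne\pi^{\mathsf T}G_t$, the two words differ in position $t$ for half of all $y$. Averaging over $y$ gives
$$
\Pr_t\big[W(t)\ne\pi^{\mathsf T}G_t\big]\le4\eta .
$$
The first check therefore implies
$$
\Pr_{s,t}\big[G_s^{\mathsf T}(\pi\pi^{\mathsf T}-\mathbb 1)G_t\ne0\big]\le\varepsilon_1+8\eta<\tfrac1{16}.
$$
For a non-zero matrix in place of $\pi\pi^{\mathsf T}-\mathbb 1$, this probability is at least $1/16$, by applying the weight bound twice. Hence $\pi\pi^{\mathsf T}=\mathbb 1$, and $\pi$ is invertible.

Consider the assignment $v\mapsto f(\pi^{-1}v)$. If $x$ is good, uniqueness of nearby codewords shows that the accepted word close to $\xi(x)$ has $u=\pi x$ and $v_j(u)=\pi A_j(x)$. Its last three blocks give $b_j=f(A_j(x))$. Thus the assignment satisfies clause $\pi x$. It violates less than a fraction $\varepsilon_0$ of all clauses, so $w\in\mathsf K$. ∎

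### 4.2. Reading the proof in superposition

A channel cannot send questions to its encoder. The encoder will instead submit all challenges and their answers in superposition, as in quantum proof systems for constraint satisfaction [18, 19, 20]. Those works test the superposition using unentangled copies, non-negative amplitudes or non-collapsing measurements. Here the decoder's ability to guess performs the test.

**Proposition 4.2.** *There is $\gamma>0$ such that from each word $w$ one can compute an explicit measurement $M$ with a binary secret, on a register with $m=r$. If $w\in\mathsf K$, then $p_{\rm guess}(M)=1$. Otherwise $p_{\rm guess}(M)\le1-\gamma$.*

*Proof.* Let $\mathbb A=(\mathbb F_2^m)^8$ be the set of answer lists. The register has basis vectors $|c,a\rangle$, for $c\in\Gamma$ and $a\in\mathbb A$, and one further invariant vector $|*\rangle$. For $z\in\mathbb A$, put
$$|\hat z\rangle=|\mathbb A|^{-1/2}\sum_a(-1)^{\langle z,a\rangle}|a\rangle.$$
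The measurement performs one of two tests with equal probability, and the hint says which.

*Uniformity test.* The hint is $(c,z)$. The operator for this hint and secret $b$ is $\frac12|v_{c,z,b}\rangle\langle v_{c,z,b}|$, where
$$
|v_{c,z,b}\rangle=(|\Gamma||\mathbb A|)^{-1/2}|*\rangle+(-1)^b|c,\hat z\rangle .
$$
These operators sum to the identity.

*Consistency test.* Measure in the standard basis.

- On outcome $*$, the hint is $*$ and the secret is $0$.
- If the predicate rejects $(c,a)$, the hint is $\perp$ and the secret is uniformly random.
- Otherwise draw $i\le8$ and $z\in\mathbb F_2^m$ uniformly. The hint is $(q_i(c,a),z)$ and the secret is $\langle z,a_i\rangle$.

Both tests are explicit, because the verifier is symmetric and $|\Gamma|$ and $|\mathbb A|$ are squares.

If $w\in\mathsf K$, let $a(c)$ be the answers given by an always accepted proof $\Pi$. Use the input
$$
\frac1{\sqrt2}\Big(|*\rangle+|\Gamma|^{-1/2}\sum_c|c,a(c)\rangle\Big).
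$$
In the first test the secret is always $\langle z,a(c)\rangle$. In the second, the hint $\perp$ never occurs, and the secret for hint $(q,z)$ is $\langle z,\Pi(q)\rangle$. Hence $p_{\rm guess}(M)=1$.

Conversely, suppose that a state and a guessing function $g$ have error at most $\gamma\le1/32$. By linearity we may take the state to be pure, say $\sqrt{1-p}\,|*\rangle+\sqrt p\,|\psi\rangle$ with $|\psi\rangle\perp|*\rangle$. Put $\nu(c,a)=|\langle c,a|\psi\rangle|^2$, with marginal $\nu(c)$.

Each test has error at most $2\gamma$. The bias of the uniformity test is therefore at least $1-4\gamma$, which gives
$$
1-4\gamma\le\frac{2\sqrt{p(1-p)}}{\sqrt{|\Gamma||\mathbb A|}}\sum_{c,z}|\langle c,\hat z|\psi\rangle|
\le2\sqrt{p(1-p)}\cdot\sum_c\sqrt{\frac{\nu(c)}{|\Gamma|}} .
$$
Both factors on the right are at most $1$, so each is at least $1-4\gamma$. The first gives $p\ge1/4$. The second shows that $\nu(c)$ is within total variation distance $\sqrt{8\gamma}$ of the uniform distribution.

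Define a proof by choosing $\Pi(q)$ so that the linear function $z\mapsto\langle z,\Pi(q)\rangle$ is closest to $z\mapsto g(q,z)$. Distinct linear functions differ on half of their inputs. Every other linear function therefore differs from $g(q,\cdot)$ on at least a quarter of them.

Suppose that the verifier rejects $\Pi$ on challenge $c$. For every $a$, either the predicate rejects $(c,a)$, or $a_i\ne\Pi(q_i(c,a))$ for some $i$. In both cases, the consistency test errs with probability at least $1/32$ on outcome $(c,a)$.

Conditioned on an outcome other than $*$, the error of that test is at most $2\gamma/p\le8\gamma$. The rejected challenges thus have $\nu$-measure at most $256\gamma$. Under the uniform distribution, $\Pi$ is rejected with probability at most $256\gamma+\sqrt{8\gamma}$. For a small enough constant $\gamma$ this is less than $\varepsilon_1$, and then $w\in\mathsf K$. ∎

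### 4.3. Establishing NEXP-completeness

**Theorem 4.3 (Hardness for permutation-invariant noise).** *For every $\varepsilon\in(0,1/4)$ there is a constant $d$ with the following property. For every language in $\mathrm{NE}$, a polynomial-time algorithm maps each word $w$ to a permutation-invariant channel $\mathcal N_w$ on $(\mathbb C^d)^{\otimes m}$, with $m=O(|w|)$, such that*
$$
F(\mathcal N_w)=1\ \text{ if $w$ is in the language},\qquad F(\mathcal N_w)\le\tfrac12+\varepsilon\ \text{ otherwise}.
$$
*At this local dimension, distinguishing the two cases is $\mathrm{NEXP}$-complete.*

*Proof.* It suffices to treat $\mathsf K$. Apply Lemma 3.3 with $\delta=\varepsilon^2$ to the measurement of Proposition 4.2, and then apply Lemma 3.1. The resulting channel has the required fidelity.

The number of copies and the number of secrets depend only on $\varepsilon$. The channel therefore acts between registers and has an explicit Choi matrix. Lemma 2.1 turns it into $\mathcal N_w$, whose orbit entries can be listed in polynomial time.

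For membership in NEXP, guess rational Choi matrices for an encoder and a decoder. Verify the channel constraints and check that the fidelity exceeds $1/2+\varepsilon$. By Section 2.1, $O(m)$ bits per entry suffice. This takes nondeterministic time $d_P^{O(1)}\operatorname{poly}(|\mathcal N|)$. ∎

### 4.4. Consequences for outer and inner bounds

We say that a nondeterministic algorithm *certifies* one of the two cases if it accepts all channels in that case and none in the other.

**Corollary 4.4.** *Fix $\varepsilon$ and $d$ as in Theorem 4.3, and consider permutation-invariant channels of local dimension $d$.*

*(a) There is $\alpha>0$ such that neither case can be certified in time $d_P^{\alpha}\operatorname{poly}(|\mathcal N|)$. In particular, no deterministic algorithm approximates $F$ within $1/4-\varepsilon$ in this time.*

*(b) If the case $F\le1/2+\varepsilon$ can be certified in time $2^{\operatorname{poly}(|\mathcal N|)}$, then $\mathrm{NEXP}=\mathrm{coNEXP}$.*

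*(c) Suppose that every channel with $F=1$ has encoding and decoding circuits of size $\operatorname{poly}(|\mathcal N|)$, over a standard finite gate set, with fidelity at least $1/2+2\varepsilon$. Then $\mathrm{NEXP}=\mathrm{PSPACE}$.*

*Proof.* (a) By the nondeterministic time hierarchy theorem [21], some $\mathsf K_1\in\mathrm{NE}$ cannot be accepted in nondeterministic time $2^{|w|}\operatorname{poly}(|w|)$.

Let $\mathsf K_2\in\mathrm{NE}$ consist of the words $w$ that encode a nondeterministic machine accepting $w$ within $2^{2|w|}$ steps. Its complement cannot be accepted in time $2^{|w|}\operatorname{poly}(|w|)$ either. A machine doing so would give a contradiction when run on a long padded encoding of itself.

Choose $\alpha$ so that $d^{\alpha m}\le2^{|w|}$ in the reductions from both languages. Certifying the first case would then contradict the choice of $\mathsf K_1$, and certifying the second would contradict the choice of $\mathsf K_2$.

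(b) The assumption places the complement of $\mathsf K$ in NEXP.

(c) For given circuits, the fidelity is an exponentially long sum of products of gate entries and Choi entries. It can be approximated in polynomial space. Enumerating all circuits of the given size then decides $\mathsf K$ in polynomial space. ∎

A feasible point of a dual SDP certifies an upper bound on $F$. Consider any family of relaxations whose value is below $1$ whenever $F\le1/2+\varepsilon$. By (a), constructing the program and checking a dual solution takes time $d_P^{\Omega(1)}$ in the worst case. This holds whichever extensions, entanglement witnesses or block decompositions are used. Part (c) limits the output of any rounding scheme, even one that starts from an exact optimum.

## 5. Hardness for qubits

The channels above store several strings side by side, which needs more than one qubit per site. We now use a single subset of the sites. The price is that the gap becomes inverse-polynomial.

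### 5.1. Restricting dependencies

We first prove a gap version of the dependency-quantified formulas of Peterson and Reif [22]. The proof combines routing, as used in PCP constructions [23], with the binary-search test for sortedness [24].

Given sets $D_1,\dots,D_S\subseteq[\ell]$, a *strategy* is a family of functions $f_s:\{0,1\}^\ell\to\{0,1\}$ in which $f_s$ depends only on the coordinates in $D_s$.

**Lemma 5.1.** *From $w$ one can compute in polynomial time sets $D_1,\dots,D_S\subseteq[\ell]$, with $\ell=r+2$, and a circuit $C(x,f_1,\dots,f_S)$. If $w\in\mathsf K$, some strategy is accepted at every $x$. Otherwise every strategy is rejected on at least a fraction $\varepsilon_0/(8\ell)$ of all $x$.*

*Proof.* Repeat one literal so that each clause has four slots, and read $x=(u,j)$ as slot $j$ of clause $u$. A *packet* is a pair $(v,b)$ of a variable and a value. Define a partial order by $(v,b)\preceq(v',b')$ if $v<v'$ or $(v,b)=(v',b')$.

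The Beneš network [25] realizes every permutation of $\{0,1\}^\ell$ in $2\ell-1$ layers. Layer $t$ swaps the endpoints of an arbitrary set of cube edges in direction $i_t$, where the directions are $1,\dots,\ell,\dots,1$. The strategy supplies the following data, and $C$ checks the stated conditions.

1. Four values, depending only on $u$, that satisfy clause $u$. Let $p_0(x)$ be the resulting packet in slot $j$.
2. For each layer $t$, packets $a_0,a_1$ and a switch bit $\sigma$, all independent of $x_{i_t}$. We require $p_{t-1}(x)=a_{x_{i_t}}$ and define $p_t(x)=a_{x_{i_t}\oplus\sigma}$. Write $p=p_{2\ell-1}$.
3. For each $i\le\ell$, a packet $\mu_i$ depending only on $x_1,\dots,x_{i-1}$. We require $p(x)\preceq\mu_i$ if $x_i=0$, and $\mu_i\preceq p(x)$ if $x_i=1$.

Given a satisfying assignment, route its packets into sorted order. Let $\mu_i$ be the last packet whose position has prefix $x_1\cdots x_{i-1}0$. All conditions then hold.

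Conversely, suppose that a fraction $\delta$ of the points is rejected. The switches define a permutation in each layer. So for all but a fraction $2\ell\delta$ of the slots, the trajectory through the network visits only accepted points. The packets of these slots arrive unchanged.

Final packets at two accepted points are comparable, by the third condition at the first coordinate where the points differ. Hence the packets of all these slots agree with a single assignment. It satisfies all but a fraction $8\ell\delta$ of the clauses. If $w\notin\mathsf K$, this forces $8\ell\delta\ge\varepsilon_0$. ∎

### 5.2. An invariant quadratic program

Let $V$ be a finite $S_m$-set with $O$ orbits. Let $\mu$ be the distribution that chooses a uniform orbit and then a uniform point in it. For $g\in\{\pm1\}^V$, define the unit vector
$$|u_g\rangle=\sum_{v\in V}\sqrt{\mu_v}\,g_v|v\rangle.$$

**Lemma 5.2.** *From $w$ one can construct such a set $V$ and a real symmetric invariant matrix $A$ on $\mathbb C^V$ with the following properties.*

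*(a) The numbers $m$ and $O$ are polynomial in $|w|$. Each orbit is a copy of the subsets of $[m]$ of size $0$, $1$ or $k$, where $k=m/2-2(O+2)\ge1$.*

*(b) We have $\|A\|\le\kappa$ for a computable $\kappa=\operatorname{poly}(m)$. The entries of $A$ can be computed to polynomially many bits in polynomial time.*

*(c) The minimum of $\langle u_g|A|u_g\rangle$ is $0$ if $w\in\mathsf K$. Otherwise it is at least a computable $\eta_0=1/\operatorname{poly}(m)$.*

*Proof.* Take the instance of Lemma 5.1. Introduce bits $e_j(i)$ for $j\in[\ell]$ and $i\in[m]$, which will select $\ell$ distinct sites. To each $k$-subset $X$ attach *local bits* $x_j(X)$ and $f_s(X)$, and one further bit for each gate of $C$. The gates have fan-in two.

Let $X$ be a uniform $k$-subset and $\tau$ a uniform transposition. Put $h_s=\sum_{j\in D_s}(x_j(X)-x_j(\tau X))^2$, and let $E$ be the sum of the non-negative penalties
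$$
\begin{aligned}
E_1&=\sum_j\Big(\sum_ie_j(i)-1\Big)^2+\sum_{j<j'}\sum_ie_j(i)e_{j'}(i),\\
E_2&=\sum_j\mathbb E_X\Big(x_j(X)-\sum_{i\in X}e_j(i)\Big)^2,\\
E_3&=\mathbb E_X\big[\text{number of gate and acceptance conditions of $C$ violated at }X\big],\\
E_4&=\sum_s\mathbb E_{X,\tau}\Big[\big(f_s(X)-f_s(\tau X)\big)^2\,\tfrac12(h_s-1)(h_s-2)\Big].
\end{aligned}
$$

*Making the penalty quadratic.* In the multilinear expansions of $E_3$ and $E_4$, each monomial involves at most three local bits at $X$ and at most three at $\tau X$. Introduce a new local bit for each product of two or three original ones, and substitute.

Enforce each defining relation $c=ab$ by Rosenberg's penalty $ab-2(a+b)c+3c$ [26], averaged over $X$. It vanishes when the relation holds and is at least $1$ otherwise. Weight it by twice the sum of the absolute coefficients of the substituted monomials. Any gain from wrong product bits is then offset, so the minimum is unchanged.

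Write every bit as $(1-g_0g_v)/2$, where $g_0$ is an extra sign fixed by $S_m$. Let $V$ index all these signs. Its number $O$ of orbits is polynomial in $|w|$ and does not depend on $m$. We can therefore set
$$t_0=2(O+2),\qquad m=4\ell(t_0+\ell),\qquad k=m/2-t_0.$$

The penalty is now a combination of polynomially many terms $\mathbb E[g_vg_{v'}]$ with polynomially bounded coefficients. In each term, $(v,v')$ has an explicit invariant distribution on a product of two orbits. Its marginals are uniform, so by the Cauchy–Schwarz inequality the term is a quadratic form in $|u_g\rangle$ of norm at most $O$. This proves (a) and (b).

*Completeness.* Select distinct sites $i_1,\dots,i_\ell$ and put $\chi(X)=(\mathbf 1[i_j\in X])_{j\le\ell}$. Set $x(X)=\chi(X)$ and evaluate an always accepted strategy at this point. A transposition changes at most two coordinates of $\chi$, so $h_s\in\{0,1,2\}$. If $h_s=0$, then $f_s$ is unchanged. Hence $E=0$.

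*Soundness.* Suppose that $E=\eta<1$. Since $E_1$ is an integer, it vanishes. The bits $e_j$ thus select distinct sites $i_j$, and $E_2$ gives $\Pr[x(X)\ne\chi(X)]\le\eta$.

Fix $s$, and let $\mathcal G_s\le S_m$ be the pointwise stabilizer of $\{i_j:j\in D_s\}$. For each transposition $\tau\in\mathcal G_s$, the bound on $E_4$ gives
$$
\Pr_X[f_s(X)\ne f_s(\tau X)]\le\tbinom m2\eta+2\eta\le m^2\eta .
$$
Every $\sigma\in\mathcal G_s$ is a product of at most $m$ such transpositions. Hence $\Pr_X[f_s(X)\ne f_s(\sigma X)]\le m^3\eta$.

For uniform $\sigma\in\mathcal G_s$, the sets $X$ and $\sigma X$ are independent and identically distributed given $\chi(X)|_{D_s}$. Let $\tilde f_s$ be the majority value of $f_s$ given this restriction. Since $\min\{p,1-p\}\le2p(1-p)$, it differs from $f_s$ with probability at most $m^3\eta$. The strategy $\tilde f$ is therefore rejected at $\chi(X)$ with probability at most $(2+Sm^3)\eta$.

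Every value of $\chi(X)$ has probability at least
$$
\Big(\frac{k-\ell}m\Big)^\ell=2^{-\ell}\Big(1-\frac1{2\ell}\Big)^\ell\ge2^{-\ell-1}.
$$
If $w\notin\mathsf K$, Lemma 5.1 now gives
$$\eta\ge\eta_0:=\frac{\varepsilon_0}{16\,\ell\,(2+Sm^3)}.\qquad∎$$

### 5.3. The qubit channel

We turn the quadratic form into a measurement, in the spirit of the reduction from the little Grothendieck problem in [9].

**Theorem 5.3 (Hardness for qubits).** *There is a constant $\alpha'$ such that approximating $F(\mathcal N)$ within additive error $m^{-\alpha'}$, for permutation-invariant channels on $m$ qubits, is $\mathrm{NEXP}$-hard.*

*Proof.* Take $A$ from Lemma 5.2, with $\kappa\ge1$, and put
$$R=\Big(\frac{2\kappa\mathbb 1-A}{3\kappa}\Big)^{1/2}.$$
The spectrum of $R^2$ lies in $[1/3,1]$. On $\mathbb C|*\rangle\oplus\mathbb C^V$, define a measurement with hints in $V\cup\{\perp\}$ by
$$
M_{v,b}=\tfrac12|\phi_{v,b}\rangle\langle\phi_{v,b}|,\qquad
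|\phi_{v,b}\rangle=\sqrt{\mu_v}\,|*\rangle+(-1)^bR|v\rangle,\qquad
M_{\perp,b}=\tfrac12(\mathbb 1_V-R^2).
$$
Identify a guessing function with a sign vector $g$. Its success operator is
$$\tfrac12\big(\mathbb 1+|*\rangle\langle u_g|R+R|u_g\rangle\langle *|\big),$$
whose largest eigenvalue is $\frac12(1+\|Ru_g\|)$. Consequently
$$
p_{\rm guess}(M)=\frac12+\frac12\sqrt{\frac23-\frac{\min_g\langle u_g|A|u_g\rangle}{3\kappa}} .
$$
This equals $\frac12(1+\sqrt{2/3})$ if $w\in\mathsf K$. Otherwise it is smaller by at least $\Delta=\eta_0/(12\kappa)$. Lemma 3.2 with $\lambda=\Delta/2$ gives a covariant channel whose fidelities in the two cases are separated by a known interval of length $\Delta^2/4$.

It remains to embed this channel into $m$ qubits. Its input and output are direct sums of at most $t_0=2(O+2)$ representations. Each is a Hamming weight space of $(\mathbb C^2)^{\otimes m}$, of weight $0$, $1$ or $k$.

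Let $J_+=\sum_{i=1}^m(|1\rangle\langle0|)_i$ and $J_-=J_+^\dagger$. On weight $j<m/2$, the operator
$$J_-J_+=J_+J_-+(m-2j)\mathbb 1$$
has spectrum in $[1,m^2]$. Thus $J_+(J_-J_+)^{-1/2}$ is an equivariant isometry from weight $j$ into weight $j+1$. Iterating it, we send the $t$-th summand into weight $k+t\le m/2$. The images are mutually orthogonal, so Lemma 2.1 applies with $d=2$.

All matrices involved are invariant arrays over registers. Square roots and inverse square roots are taken only of matrices with polynomially bounded condition number. After rescaling, their binomial series reach any precision $2^{-\operatorname{poly}(m)}$ with polynomially many terms. By Section 2.2, the orbit entries of the Choi matrix can therefore be approximated to this precision in polynomial time.

The repair from Section 2.1 then gives a rational permutation-invariant channel, and it changes $F$ by an exponentially small amount. An inverse-polynomial gap remains. ∎

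## References

[1] M. Reimpell and R. F. Werner, *Iterative optimization of quantum error correcting codes*, Phys. Rev. Lett. 94 (2005).

[2] M. Berta, F. Borderi, O. Fawzi and V. B. Scholz, *Semidefinite programming hierarchies for constrained bilinear optimization*, Math. Program. 194 (2022).

[3] Y. M. Chee, H. Ta and V. K. Vu, *Efficient approximation of quantum channel fidelity exploiting symmetry*, IEEE J. Sel. Areas Commun. (2024).

[4] G. Koßmann, J. A. Zeiss, O. Fawzi and M. Berta, *On approximate quantum error correction for symmetric noise*, arXiv:2507.12326.

[5] B. Bergh and M. Parentin, *Permutation invariant optimization problems in quantum information theory: a framework for channel fidelity and beyond*, arXiv:2604.27040.

[6] G. Koßmann and J. A. Zeiss, *Fixed points in de Finetti hierarchies*, arXiv:2607.23689.

[7] *The power of PPT in quantum de Finetti theorems*, arXiv:2612.25029.

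[8] S. Barman and O. Fawzi, *Algorithmic aspects of optimal channel coding*, IEEE Trans. Inf. Theory 64 (2018).

[9] I. Delsol, O. Fawzi, J. Kochanowski and A. Ramachandran, *Computational aspects of the trace norm contraction coefficient*, arXiv:2507.16737.

[10] S. Beigi and P. W. Shor, *On the complexity of computing zero-error and Holevo capacity of quantum channels*, arXiv:0709.2090.

[11] E. Culf and A. Mehta, *New approaches to complexity via quantum graphs*, arXiv:2309.12887.

[12] D. Gottesman and S. Irani, *The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems*, FOCS 2009.

[13] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan and S. Vadhan, *Short PCPs verifiable in polylogarithmic time*, CCC 2005.

[14] T. Mie, *Short PCPPs verifiable in polylogarithmic time with O(1) queries*, Ann. Math. Artif. Intell. 56 (2009).

[15] I. Dinur, *The PCP theorem by gap amplification*, J. ACM 54 (2007).

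[16] F. G. S. L. Brandão and A. W. Harrow, *Quantum de Finetti theorems under local measurements with applications*, STOC 2013.

[17] S. Ames, C. Hazay, Y. Ishai and M. Venkitasubramaniam, *Ligero: lightweight sublinear arguments without a trusted setup*, CCS 2017.

[18] H. Blier and A. Tapp, *A quantum characterization of NP*, Comput. Complexity 21 (2012).

[19] F. G. Jeronimo and P. Wu, *The power of unentangled quantum proofs with non-negative amplitudes*, STOC 2023.

[20] R. Bassirian and K. Marwaha, *Superposition detection and QMA with non-collapsing measurements*, preprint (2024).

[21] J. Seiferas, M. Fischer and A. Meyer, *Separating nondeterministic time complexity classes*, J. ACM 25 (1978).

[22] G. Peterson and J. Reif, *Multiple-person alternation*, FOCS 1979.

[23] A. Polishchuk and D. Spielman, *Nearly-linear size holographic proofs*, STOC 1994.

[24] F. Ergün, S. Kannan, R. Kumar, R. Rubinfeld and M. Viswanathan, *Spot-checkers*, J. Comput. Syst. Sci. 60 (2000).

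[25] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press (1965).

[26] I. G. Rosenberg, *Reduction of bivalent maximization to the quadratic case*, Cahiers Centre Études Rech. Opér. 17 (1975).
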